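# On the Almost-Uniformity of UniGen2: A Short Proof for Random Order and Counterexamples for Fixed Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a CNF formula has too many witnesses to enumerate, the sampler UniGen2 tries three hash lengths, in an order left to the implementer, and returns a batch of witnesses from the first attempt that succeeds. Its central guarantee says that, for tolerance $\varepsilon>6.84$, each witness appears in a batch with probability between $1/(1+\varepsilon)$ and $1.02(1+\varepsilon)$ times the ideal value. We prove this guarantee, with its original constants, when the order is uniformly random. The proof consists of three short second-moment lemmas. It gives the upper bound for every order, with the better factor $6$. The guarantee was originally claimed for all orders, but a restriction is unavoidable: for each of the six fixed orders, we give a 2-CNF formula and a tolerance for which the lower bound is false.

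## 1 Introduction

In constrained-random verification, a hardware design is simulated on random solutions of a set of constraints. A bug may be triggered by only a few of these solutions, so it matters that the generator neglects none of them. For propositional constraints, this leads to the problem of generating SAT witnesses almost uniformly.

Chakraborty, Fremont, Meel, Seshia, and Vardi [2] proposed the hashing-based sampler UniGen2 for this purpose. It estimates the number of witnesses once, and then produces batches of samples by calls that can run in parallel. Each call tries up to three hash lengths. The main guarantee [2, Theorem 2] bounds, from both sides, the probability that a given witness lies in a batch. Its proof rests on twelve lemmas (Lemmas 4–10 and 12–16 of the full version), including an imported tail bound and a five-case analysis of the error in the estimate.

Our main contribution is a proof from three lemmas, each using only means and variances. The chief simplification is in the upper bound. One algebraic identity shows that *no* hash length can return a witness with more than twice its ideal probability. The quality of the estimate is therefore irrelevant to the upper bound, and the case analysis disappears. For the lower bound, we apply Chebyshev's inequality to the estimator and to one well-chosen hash length.

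Our statement differs from the published one in one respect. The bounds in [2] are claimed for every order of the three hash lengths, and we show that this claim is false: every fixed order violates the lower bound on some input. We prove the lower bound when the order is uniformly random, a choice that the published pseudocode permits. The algorithm, its parameters, the range of tolerances, and the constants of the guarantee are otherwise unchanged.

## 2 Notation and Preliminaries

Fix a CNF formula $F$ and a *sampling set* $S$ of $n$ of its variables. Let $R\subseteq\{0,1\}^n$ consist of the projections onto $S$ of the satisfying assignments of $F$. We call its elements *witnesses*, and write
$$N=|R|,\qquad \lambda_i=N/2^i .$$
Logarithms are to base 2, and $\operatorname{round}(x)$ is an integer nearest to $x$.

To draw a *cell at level* $i\ge1$, choose an affine map $h:\mathbb F_2^n\to\mathbb F_2^i$ and a vector $\alpha\in\mathbb F_2^i$, uniformly and independently, and put
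$$C=\{w\in R: h(w)=\alpha\},\qquad Z=|C|.$$
The values of $h$ at any three distinct points are uniform and independent [7], because three distinct points of $\mathbb F_2^n$ are affinely independent. Thus $Z$ is a sum of $N$ three-wise independent indicators of mean $2^{-i}$, and
$$\mathsf E[Z]=\lambda_i,\qquad \mathsf{Var}[Z]\le\lambda_i. \tag{1}$$

For a witness $y$, a subscript $y$ denotes conditioning on $y\in C$. Under this conditioning, the other $N-1$ indicators keep their means and are pairwise independent. Hence $\mu=\mathsf E_y[Z]=1+(N-1)2^{-i}$, and
$$\lambda_i\le\mu\le\lambda_i+1,\qquad \mathsf{Var}_y[Z]\le\lambda_i. \tag{2}$$

## 3 Related Work

Jerrum, Valiant, and Vazirani [8] related almost-uniform generation to approximate counting. Bellare, Goldreich, and Petrank [1] obtained exactly uniform generation from an NP oracle and hash functions of high independence. Gomes, Sabharwal, and Selman [7] showed that the three-wise independence of random XOR constraints suffices for near-uniform sampling. Chakraborty, Meel, and Vardi developed this approach into UniWit [3] and UniGen [4], the predecessors of UniGen2. Meel's thesis [10] gives a later account of this line of work.

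The closest analysis to ours is that of [2], which follows [4]. We take from it the conditioning in (2), an idea already used in [7], and the plan of proving the lower bound at a single level. Our Lemma 2 is a streamlined form of the one-level estimate in [2, Lemma 7]. Lemma 1 applies a classical kind of inequality, which bounds a reciprocal moment by a mean and a variance; see Lew [9] and Wooff [11]. Second-moment arguments like that of Lemma 3 are standard in hashing-based counting, for example in [5].

Delannoy and Meel [6] used three-wise independence to reach arbitrarily small tolerances, but with a different algorithm. Zeyen et al. [12] tested samplers statistically, with favorable results for the later tool UniGen3. Our counterexamples do not conflict with such experiments: they concern the pseudocode of [2], and one witness among billions. We know of no earlier report that the guarantee depends on the order.

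## 4 The Sampler

We restate the algorithm of [2] in our notation. Given $\varepsilon>6.84$, let $\kappa\in(0,1)$ solve the equation in
$$1+\varepsilon=(1+\kappa)\Bigl(7.44+\frac{0.392}{(1-\kappa)^2}\Bigr)\ \ge\ 7.832\,(1+\kappa). \tag{3}$$
The parameters called pivot, loThresh, and hiThresh in [2] are, respectively,
$$p=\bigl\lceil 4.03(1+1/\kappa)^2\bigr\rceil,\qquad
\ell=\Bigl\lfloor\frac{p}{\sqrt2(1+\kappa)}\Bigr\rfloor,\qquad
u=\bigl\lceil 1+\sqrt2(1+\kappa)p\bigr\rceil .$$
Since $\kappa<1$, we have $p\ge17$ and $\ell\ge6$. As in [2], we assume $N>\max(60,u)$; smaller instances are sampled exactly by enumeration. All cells below are drawn independently.

**Algorithm 1: EstimateParameters**

1. For $i=1,\dots,n$, draw a cell $C$ at level $i$. If $1\le|C|\le60$, stop and return $q=\operatorname{round}\bigl(\log(1.8\cdot2^i|C|/p)\bigr)$.
2. If no level qualifies, fail.

**Algorithm 2: GenerateSamples**$(q)$

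1. Choose an order of the levels $q-2,\ q-1,\ q$.
2. For each level $i$ in that order, perform a *trial*: draw a cell $C$ at level $i$, and if $\ell\le|C|<u$, stop and return a uniformly random $\ell$-element subset of $C$.
3. If no trial succeeds, fail.

The value $q$ is called hashBits in [2]. A trial at a level $i\le0$ counts as failing; at level $0$ the cell would be all of $R$, which is too large.

We say that line 1 of Algorithm 2 uses *random order* if it chooses uniformly among the six orders. It uses a *fixed order* if it always arranges the offsets $-2,-1,0$ in the same way.

## 5 Analysis

This section states our results, and the appendix proves them. Let $L$ be the output of EstimateParameters followed by one call to GenerateSamples, with $L=\emptyset$ if either fails. Our first result is the guarantee of [2, Theorem 2].

**Theorem 1.** *Let $\varepsilon>6.84$ and $N>\max(60,u)$, and let $y\in R$. With random order,*
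$$\frac{\ell}{(1+\varepsilon)N}\ \le\ \Pr[y\in L]\ \le\ \frac{6\ell}{N}\ <\ 1.02(1+\varepsilon)\frac{\ell}{N}.$$
*The upper bound holds for every way of choosing the order, even conditioned on any value of $q$.*

The hypothesis on the order cannot be dropped from the lower bound.

**Theorem 2.** *For each fixed order, there are a tolerance $\varepsilon\in(6.84,8)$, a 2-CNF formula with $N>\max(60,u)$, and a witness $y$ such that*
$$\Pr[y\in L]\le 0.11\,\frac{\ell}{N}<\frac{\ell}{(1+\varepsilon)N}.$$

The gap in the original argument lies in Lemmas 6 and 7 of [2], which treat the trial at the best level as though it were always reached. An earlier trial can succeed almost always while almost never returning $y$. Random order prevents this by placing the best level first one time in three.

The same lemmas also handle repeated calls. All calls share one estimate, so here we condition on that estimate being accurate. Put
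$$m=\operatorname{round}\bigl(\log(N/p)\bigr),$$
and call $q$ *good* if $m\in\{q-2,q-1,q\}$.

**Theorem 3.** *Let $\varepsilon>6.84$ and $N>\max(60,u)$. EstimateParameters returns a good $q$ with probability greater than $0.6$. Fix a good $q$, and make $k$ calls to GenerateSamples, each with random order and its own randomness.*

1. *Each call returns any given witness with probability within the bounds of Theorem 1, even conditioned on the outputs of the other calls.*
2. *Let $B\subseteq R$ and $f=|B|/N$, and suppose $\hat\nu=0.51\,\ell(1+\varepsilon)f<1$. The probability that no call returns an element of $B$ is at most $\exp\bigl(-k\ell(1-\hat\nu)f/(1+\varepsilon)\bigr)$.*

Under these hypotheses, part 1 is the conclusion of [2, Theorem 3], and part 2 is the failure decay rate of [2, Theorem 4] for a set $B$ of bug-triggering inputs. We do not address the other claims of [2], such as its constants for success probabilities and SAT calls.

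## 6 Conclusion

With a uniformly random order of hash lengths, the almost-uniformity of UniGen2 follows from the mean and variance of a cell's size. With any fixed order, the stated lower bound fails on some input. Randomizing the order keeps the limit of three trials per call and needs no communication between threads. It does give up the "leapfrogging" heuristic of [2], which begins at the last successful level and is not covered by our lower bound.

## References

1. M. Bellare, O. Goldreich, and E. Petrank. Uniform generation of NP-witnesses using an NP-oracle. *Information and Computation*, 163(2):510–526, 2000.
2. S. Chakraborty, D. J. Fremont, K. S. Meel, S. A. Seshia, and M. Y. Vardi. On parallel scalable uniform SAT witness generation. In *Proc. of TACAS*, pages 304–319, 2015. Lemma numbers refer to the full version.
3. S. Chakraborty, K. S. Meel, and M. Y. Vardi. A scalable and nearly uniform generator of SAT witnesses. In *Proc. of CAV*, pages 608–623, 2013.
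4. S. Chakraborty, K. S. Meel, and M. Y. Vardi. Balancing scalability and uniformity in SAT witness generator. In *Proc. of DAC*, 2014. arXiv:1403.6246.
5. S. Chakraborty, K. S. Meel, and M. Y. Vardi. Algorithmic improvements in approximate counting for probabilistic inference: From linear to logarithmic SAT calls. In *Proc. of IJCAI*, 2016.
6. R. Delannoy and K. S. Meel. On almost-uniform generation of SAT solutions: The power of 3-wise independent hashing. In *Proc. of LICS*, 2022.
7. C. P. Gomes, A. Sabharwal, and B. Selman. Near-uniform sampling of combinatorial spaces using XOR constraints. In *Proc. of NIPS*, 2006.
8. M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43:169–188, 1986.
9. R. A. Lew. Bounds on negative moments. *SIAM Journal on Applied Mathematics*, 30, 1976.
10. K. S. Meel. *Constrained Counting and Sampling: Bridging the Gap between Theory and Practice*. PhD thesis, Rice University. arXiv:1806.02239.
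11. D. A. Wooff. Bounds on reciprocal moments with applications and developments in Stein estimation and post-stratification. *Journal of the Royal Statistical Society, Series B*, 47, 1985.
12. O. Zeyen, M. Cordy, M. Gubri, G. Perrouin, and M. Acher. Testing uniform random samplers: Methods, datasets and protocols. arXiv:2503.14079, 2025.

# APPENDIX

## A Detailed Proofs

Section A.1 derives Theorem 1 from three lemmas, which are proved in Sections A.2 and A.3. Sections A.4 and A.5 prove Theorems 2 and 3, and are not needed for Theorem 1.

### A.1 Analysis of UniGen2

*Proof of Theorem 1.* A call performs at most three trials, so Lemma 1 gives $\Pr[y\in L\mid q]\le6\ell/N$ for every $q$ and every order.

By Lemma 3, $q$ is good with probability greater than $0.6$. In that case, random order puts level $m$ first with probability $1/3$. Lemma 2 then gives
$$\Pr[y\in L]\ \ge\ 0.6\cdot\frac13\cdot\frac{0.64\,\ell}{(1+\kappa)N}
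\ =\ \frac{0.128\,\ell}{(1+\kappa)N}\ \ge\ \frac{\ell}{(1+\varepsilon)N},$$
where the last step uses (3) and $0.128\cdot7.832>1$. ∎

If EstimateParameters is repeated until it succeeds, the probability of a good $q$ can only increase, so the same proof applies.

### A.2 Analysis of GenerateSamples

At level $i\ge1$, a witness $y$ lies in the cell with probability $2^{-i}=\lambda_i/N$. If that cell is accepted, $y$ is selected with probability $\ell/Z$. Therefore
$$\Pr[\text{a trial at level } i \text{ returns } y]
=\frac{\ell}{N}\;\mathsf E_y\Bigl[\frac{\lambda_i}{Z}\,\mathbf 1\{\ell\le Z<u\}\Bigr]. \tag{4}$$

**Lemma 1.** *A trial at any level returns $y$ with probability at most $2\ell/N$.*

*Proof.* We may assume $i\ge1$. Given $y\in C$, we have $Z\ge1$, so
$$\frac{\lambda_i}{Z}\ \le\ \frac{\mu}{Z}
\ =\ 2-\frac Z\mu+\frac{(Z-\mu)^2}{\mu Z}
\ \le\ 2-\frac Z\mu+\frac{(Z-\mu)^2}{\mu}.$$
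By (2), the right side has conditional mean $1+\mathsf{Var}_y[Z]/\mu\le2$. Now apply (4). ∎

**Lemma 2.** *A trial at level $m$ returns $y$ with probability at least $0.64\,\ell/((1+\kappa)N)$.*

*Proof.* Since $N>u>\sqrt2\,p$, we have $m\ge1$. Put $\lambda=\lambda_m$ and $\delta=\kappa/(1+\kappa)$. The definitions of $m$ and $p$ give
$$p/\sqrt2\le\lambda\le\sqrt2\,p,\qquad \delta^2\lambda\ge4.03/\sqrt2>2.8 .$$
By (2) and Chebyshev's inequality,
$$\Pr\nolimits_y\bigl[\,|Z-\mu|<\delta\lambda\,\bigr]\ \ge\ 1-\frac1{\delta^2\lambda}\ >\ 0.64 .$$
On this event, (2) and $1<\delta^2\lambda$ give
$$\frac{\lambda}{1+\kappa}=(1-\delta)\lambda\ <\ Z\ <\ (1+\delta+\delta^2)\lambda\ <\ \frac{\lambda}{1-\delta}=(1+\kappa)\lambda .$$
Hence $\ell\le Z<u$ and $\lambda/Z>1/(1+\kappa)$. Now apply (4). ∎

### A.3 Analysis of EstimateParameters

**Lemma 3.** *EstimateParameters returns a good $q$ with probability greater than $0.6$.*

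*Proof.* Draw the cells at all levels in advance, and let $Z_1,\dots,Z_n$ be their sizes. Since $60<N\le2^n$, some level $t\in\{1,\dots,n\}$ has $23<\lambda_t\le46$. Consider the independent events
$$A_1:\ Z_i>\tfrac59\lambda_i\ \text{ for all } i<t,
\qquad\qquad
A_2:\ |Z_t-\lambda_t|<\sqrt{4.5\,\lambda_t}.$$
By (1) and Chebyshev's inequality, $A_2$ fails with probability at most $2/9$, and $A_1$ fails with probability at most
$$\sum_{i<t}\frac{81}{16\lambda_i}<\frac{81}{16\lambda_t}<\frac29 .$$
So both hold with probability at least $(7/9)^2>0.6$. Suppose that they do.

As $4.5/23<(4/9)^2$ and $46+\sqrt{4.5\cdot46}<61$, event $A_2$ gives $|Z_t-\lambda_t|<\frac49\lambda_t$ and $1\le Z_t\le60$. The loop therefore stops at some level $i\le t$. At that level,
$$\tfrac59\lambda_i<Z_i<2\lambda_i .$$
We have just shown this for $i=t$. For $i<t$, it follows from $A_1$ and $Z_i\le60<2\lambda_i$.

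Thus $N<1.8\cdot2^iZ_i<4N$. Dividing by $p$, taking logarithms, and rounding gives $m\le q\le m+2$. ∎

This completes the proof of Theorem 1.

### A.4 Analysis of Fixed Orders

We arrange that, at the first level tried, a typical cell has a size at one end of the accepted range, while the cell containing $y$ misses that range by one.

We use a standard fact about subspaces. Let $U\subseteq R$ be a linear subspace of dimension $d\ge i$. At level $i$, each nonzero linear combination of the output bits of $h$ is constant on $U$ with probability $2^{-d}$. A union bound gives:

> $(*)$ The restriction $h|_U$ is onto, except with probability less than $2^{i-d}$. If it is onto, then $|C\cap U|=2^{d-i}$. Otherwise $|C\cap U|$ is $0$ or at least $2^{d-i+1}$.

*Proof of Theorem 2.* Take
$$F=\bigwedge_{j=1}^{32}\ \bigwedge_{k=1}^{b}\ (\neg x_j\vee\neg z_k),$$
with every variable in the sampling set. Then $R=V\cup W$, where $V=\{z=0\}$ and $W=\{x=0\}$ are subspaces of dimensions $32$ and $b$ that meet only in $0$. The remaining choices depend on which level the order tries first.

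| Case | First level | $b$ | $y=(x,z)$ | $\kappa$ | $p$ | Threshold | $q_0$ |
|---|---|---|---|---|---|---|---|
| I | $q-2$ | $1$ | $(0,1)$ | $0.1262$ | $321$ | $u=2^9+1$ | $25$ |
| II | $q-1$ | $1$ | $(0,1)$ | $0.05738$ | $1369$ | $u=2^{11}+1$ | $22$ |
| III | $q$ | $18$ | $(0,0)$ | $\kappa_0$ | in $(2.96,2.98)\cdot10^6$ | $\ell=2^{21}+2^7$ | $11$ |

Here $q_0=\operatorname{round}(\log(1.8\cdot2^{32}/p))$, and $\kappa_0$ is the solution in $(0.001,0.002)$ of
$$\frac{4.03(1+1/\kappa)^2}{\sqrt2(1+\kappa)}=2^{21}+2^7 .$$
Rounding the numerator up to $p$ adds less than $1$ to this ratio, so $\ell$ is as shown. In each case $N>\max(60,u)$, and (3) gives $6.84<\varepsilon<8$.

*The estimate equals $q_0$ with probability greater than $0.99$.* Let $T=R\setminus V$, so that $|T|<2^{18}$. Draw all the estimator's cells in advance, and consider three events.

- Some cell at a level $i\le26$ misses $V$ but meets $T$. For $w\in T$, the value $h(w)$ is uniform and independent of $(h|_V,\alpha)$. By $(*)$, the probability at each level is at most $2^{i-32}\cdot2^{18-i}=2^{-14}$.
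- The cell at level $27$ or $28$ meets $T$. This has probability at most $2^{-9}+2^{-10}$.
- The map $h|_V$ fails to be onto at both levels $27$ and $28$. This has probability at most $2^{-5}\cdot2^{-4}$.

The total is at most $106\cdot2^{-14}<0.01$. Outside these events, every cell up to level $26$ is empty or has at least $64$ elements. The loop then stops either at level $27$ with $32$ elements or at level $28$ with $16$. Both outcomes give $q_0$.

*Given $q=q_0$, the first trial fails with probability at most $0.01$ and returns $y$ with probability at most $0.01\,\ell/N$.*

In Cases I and II, we have $R=V\cup\{y\}$. The first level $i$ is $23$ or $21$, respectively, so $2^{32-i}=u-1$. By $(*)$, a cell containing $y$ has size $1$ or at least $u$, so this trial never returns $y$. It succeeds whenever $h|_V$ is onto and $y\notin C$. It therefore fails with probability at most $2^{-9}+2^{-21}<0.01$.

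In Case III, the first level is $11$. Except with probability at most $\eta=2^{-21}+2^{-7}$, both $h|_V$ and $h|_W$ are onto. In that event,
$$|C|=2^{21}+2^7-\mathbf 1\{y\in C\}=\ell-\mathbf 1\{y\in C\},$$
so the trial succeeds exactly when $y\notin C$. It therefore fails with probability at most $\eta+2^{-11}<0.01$. Since $\alpha$ is uniform, the event $y\in C$ is independent of $h$. Its probability is $2^{-11}=\ell/(N+1)$, so the trial returns $y$ with probability at most $\eta\,2^{-11}<0.01\,\ell/N$.

*Combining the bounds.* The witness $y$ can be returned after an estimate other than $q_0$, by the first trial with $q=q_0$, or by one of the two later trials after that trial fails. Applying Lemma 1 to the first and last possibilities gives
$$\Pr[y\in L]\ \le\ 0.01\cdot\frac{6\ell}{N}+0.01\cdot\frac{\ell}{N}+0.01\cdot\frac{4\ell}{N}\ =\ 0.11\,\frac{\ell}{N}.$$
Finally, $0.11<1/9<1/(1+\varepsilon)$. ∎

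Repeating EstimateParameters until it succeeds only makes $q_0$ more likely, so the counterexamples apply to that variant too.

### A.5 Analysis of Repeated Calls

*Proof of Theorem 3.* The first assertion is Lemma 3. Once a good $q$ is fixed, the calls are independent, and the proof of Theorem 1 applies to each without the factor $0.6$. This proves part 1.

For part 2, consider a trial at level $m$ and a witness $y\in B$. Since $\ell\ge6$,
$$\lambda_m\le\sqrt2\,p<2(1+\kappa)(\ell+1)\le\tfrac73(1+\kappa)\ell .$$
Also, (3) gives $\hat\nu\ge3.99(1+\kappa)\ell f$. Given $y\in C$, the probability that $C$ contains another element of $B$ is thus at most $|B|2^{-m}=f\lambda_m\le0.64\,\hat\nu$.

Remove this event from the event used in the proof of Lemma 2. It follows that, with probability at least $0.64(1-\hat\nu)\ell/((1+\kappa)N)$, the trial returns $y$ and $C\cap B=\{y\}$. These outcomes are disjoint for distinct $y\in B$, and level $m$ comes first with probability $1/3$. Hence each call meets $B$ with probability at least
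$$\frac{0.64(1-\hat\nu)\ell f}{3(1+\kappa)}\ \ge\ \frac{(1-\hat\nu)\ell f}{1+\varepsilon}.$$
Independence of the calls and the inequality $1-x\le e^{-x}$ complete the proof. ∎
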